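# ε-SUBGRADIENTS AND SHARP INEQUALITIES OF SANTALÓ TYPE

Claude

*Autonomous unpublished manuscript*

The Brøndsted–Rockafellar theorem, and Borwein's refinement of it [7], place every ε-subgradient of a convex function near a true subgradient. This note asks how many ε-subgradients there can be. For every proper lower semi-continuous convex function on $\mathbb R^n$ we bound the volume of the graph of $\partial_\varepsilon f$ inside a product set, with a constant that is best possible up to a factor $e^{2/(3n)}$. For the indicator function of an origin-symmetric convex body $K$, and the part of the graph lying over $rK$ with $0<r<1$, we find the exact maximum. Only ellipsoids attain it. This settles the centrally symmetric case of Faifman's conjecture on the volume of Funk balls [11].

More generally, we show that among origin-symmetric convex bodies only ellipsoids maximize
$$\int_K\int_{K^\circ}|x\cdot y|^p\,dy\,dx,$$
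for every $p>-1$. The case $p=0$ is the Blaschke–Santaló inequality, and the case $p=2$ was conjectured by Ball [2].

For origin-symmetric bodies the method also gives stability in the Blaschke–Santaló inequality, with the optimal exponent and a constant independent of the dimension. All of these results come from the maximum principle in a half-plane.

## 1. Preliminaries

We write $|A|$ for Lebesgue measure, $B$ for the Euclidean unit ball of $\mathbb R^n$, and $\omega_n=|B|$. Norms of functions are $L^2$ norms, and all $L^2$ spaces are complex.

Let $f$ be a proper lower semi-continuous (l.s.c.) convex function on $\mathbb R^n$, with conjugate $f^*$. Its *gap* is
$$D(x,y)=f(x)+f^*(y)-x\cdot y\in[0,\infty].\tag{1}$$
The set of ε-*subgradients* at $x$ is then
$$\partial_\varepsilon f(x)=\{y\mid D(x,y)\le\varepsilon\}.\tag{2}$$
We use Plancherel's theorem in the following form. For $u,v\in L^1\cap L^2$ and real $\tau\neq0$,
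$$\Big|\iint e^{i\tau x\cdot y}u(x)v(y)\,dx\,dy\Big|\le\Big(\frac{2\pi}{|\tau|}\Big)^{n/2}\|u\|\,\|v\|.\tag{3}$$

A *symmetric body* is a compact convex set $K=-K$ with nonempty interior in $\mathbb R^n$, $n\ge2$. Its *polar* is $K^\circ=\{y\mid x\cdot y\le1\ \forall x\in K\}$. We put
$$\kappa(K)=\frac{\sqrt{|K|\,|K^\circ|}}{\omega_n},\qquad \alpha(K)=\inf_E\frac{|K\setminus E|}{|K|},\tag{4}$$
where $E$ runs over the centred ellipsoids with $|E|=|K|$.

Let $d\theta$ be the uniform probability measure on the unit sphere $S$, and let $\rho$ be the radial function of $K$. The *cone measure* $\sigma$ is the image of $\omega_n|K|^{-1}\rho^n\,d\theta$ under $\theta\mapsto\rho(\theta)\theta$. It is a probability measure on $\partial K$, and
$$\int_{\mathbb R^n}h(x)\,dx=|K|\int_0^\infty ns^{n-1}\int h(sx)\,d\sigma(x)\,ds.\tag{5}$$
We write $\rho_\circ$ and $\sigma_\circ$ for the same objects attached to $K^\circ$.

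For $\operatorname{Re}p>-1$ set
$$\ell(p)=\int_S|\theta_1|^p\,d\theta=\frac{\Gamma(n/2)\,\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma((p+n)/2)}.\tag{6}$$
The *normalized cosine transform* is the bounded operator on $L^2(S)$ given by
$$C_pa(\theta)=\frac1{\ell(p)}\int_S|\theta\cdot\varphi|^p\,a(\varphi)\,d\varphi.\tag{7}$$
It annihilates odd functions, and it multiplies spherical harmonics of degree $2k$ by
$$m_k(p)=\prod_{j=0}^{k-1}\frac{p-2j}{p+n+2j}.\tag{8}$$

Formula (8) is classical (see [14]), and may be checked as follows. If $Y$ is a homogeneous harmonic polynomial of degree $2k$, the Funk–Hecke theorem gives
$$\int_S|x\cdot\varphi|^pY(\varphi)\,d\varphi=c_k(p)|x|^{p-2k}Y(x).$$
Taking Laplacians for large real $p$ yields
$$p(p-1)c_k(p-2)=(p-2k)(p+2k+n-2)c_k(p).$$
Hence $c_k/(c_0m_k)$ has period 2 for large $p$. It tends to 1 as $p\to\infty$, because the kernel in (7) concentrates at $\pm\theta$. So $c_k/c_0=m_k$ for large $p$, and by analyticity for $\operatorname{Re}p>-1$.

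## 2. The main results

We first isolate the complex analysis. The following proposition is a form of the Phragmén–Lindelöf principle, used here as in Stein's interpolation theorem [15].

**PROPOSITION 1.** *Let $V_1,V_2$ be dense subspaces of $L^2(\mu_1),L^2(\mu_2)$. For $\operatorname{Re}z\ge0$, $z\ne0$, let $\Phi_z$ be a bilinear form on $V_1\times V_2$. Suppose that each function $z\mapsto\Phi_z(u,v)$ is continuous, is holomorphic for $\operatorname{Re}z>0$, and is $O((|z|+|z|^{-1})^N)$ for some $N$. If*
$$|\Phi_z(u,v)|\le\|u\|\,\|v\|\tag{9}$$
*when $\operatorname{Re}z=0$, then (9) also holds when $\operatorname{Re}z>0$.*

*Moreover, given $\gamma>0$ and a unit vector $v\in V_2$, there are $F_j\in L^2(\mu_1)$ such that, for $u\in V_1$ and $\operatorname{Re}z>0$,*
$$\Phi_z(u,v)=\sum_{j\ge0}w^j\int F_ju\,d\mu_1,\qquad w=\frac{z-\gamma}{z+\gamma},\tag{10}$$
*and*
$$\sum_{j\ge0}\|F_j\|^2\le1.\tag{11}$$

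*Proof.* In the closed half-plane, $\operatorname{Re}z^{\pm1/2}\ge|z|^{\pm1/2}/\sqrt2$. So for $\eta>0$ the function
$$\Phi_z(u,v)\exp\big(-\eta(z^{1/2}+z^{-1/2})\big)$$
tends to zero at $0$ and at $\infty$. Its modulus is at most $\|u\|\|v\|$ on the imaginary axis, and hence everywhere. Letting $\eta\downarrow0$ gives (9).

Thus $\Phi_z(\cdot,v)$ is represented by some $F(w)\in L^2(\mu_1)$ with $\|F(w)\|\le1$. By boundedness and the density of $V_1$, the map $F$ is weakly holomorphic on the unit disc. It therefore has an expansion $\sum F_jw^j$. Parseval's identity on the circle $|w|=r$ gives $\sum\|F_j\|^2r^{2j}\le1$, and (11) follows as $r\uparrow1$. □

By Minty's theorem [12], the maximal monotone relation $\partial f$ is an $n$-dimensional Lipschitz manifold in $\mathbb R^{2n}$. By [7, Theorem 1], the graph of $\partial_\varepsilon f$ lies in a tube of radius $O(\sqrt\varepsilon)$ about it. One therefore expects volumes of order $\varepsilon^{n/2}$, and estimates of this kind are used in optimal transport [8].

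The proof in [7] exploits the freedom to change the norm, on which (2) does not depend. This suggests looking for a volume estimate in which no norm on $\mathbb R^n$ appears. We obtain one by taking the Laplace transform in $\varepsilon$ of the relation (2), which leads to the kernel $e^{-zD}$. For imaginary $z$ this is the Fourier kernel, up to unimodular factors in each variable, whatever $f$ may be.

**THEOREM 1.** *Let $f$ be a proper l.s.c. convex function on $\mathbb R^n$, and let $u,v\in L^2(\mathbb R^n)$. With integration over $\operatorname{dom}f\times\operatorname{dom}f^*$, one has for $\operatorname{Re}z>0$*
$$\Big|\iint e^{-zD(x,y)}u(x)v(y)\,dx\,dy\Big|\le\Big(\frac{2\pi}{|z|}\Big)^{n/2}\|u\|\,\|v\|.\tag{12}$$
*If $f$ is even, then for $s,t>0$ one also has*
$$\Big|\iint e^{-sD(x,y)-tD(x,-y)}u(x)v(y)\,dx\,dy\Big|\le\frac{(2\pi)^{n/2}}{(\sqrt s+\sqrt t)^n}\|u\|\,\|v\|.\tag{13}$$

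*Proof.* Take first $u,v\in L^1\cap L^2$. Put $\gamma=0$ for (12) and $\gamma=\sqrt{st}$ for (13). Define
$$\Phi_z(u,v)=\frac{(z+\gamma)^n}{(2\pi z)^{n/2}}\iint\exp\Big(-zD(x,y)-\frac{\gamma^2}{z}D(x,-y)\Big)u(x)v(y)\,dx\,dy,\tag{14}$$
where the second term in the exponent is omitted if $\gamma=0$. Since $D\ge0$, the exponential has modulus at most 1 for $\operatorname{Re}z\ge0$. This gives the continuity, holomorphy and growth required in Proposition 1.

If $f$ is even then so is $f^*$. In both cases the exponent is therefore
$$-\Big(z+\frac{\gamma^2}z\Big)\big(f(x)+f^*(y)\big)+\Big(z-\frac{\gamma^2}z\Big)x\cdot y.\tag{15}$$
Let $z=i\tau$. The first term of (15) only multiplies $u$ and $v$ by functions of modulus one. The coefficient of $x\cdot y$ is $i(\tau^2+\gamma^2)/\tau$, whose modulus is $|z+\gamma|^2/|z|$. Hence (3) gives (9) on the imaginary axis.

By Proposition 1, (9) holds throughout the half-plane. For $\gamma=0$ this is (12). For $\gamma=\sqrt{st}$ and $z=s$ it is (13).

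For general $u,v\in L^2$, monotone convergence applied to $|u|,|v|$, with real parameters, shows that the integrals converge absolutely. Dominated convergence then extends both inequalities. □

**REMARKS.** (1) The constants are sharp, as $f=\frac12|\cdot|^2$ shows. In (12) one then has convolution with $e^{-z|x|^2/2}$, an operator of norm $(2\pi/|z|)^{n/2}$. In (13) equality holds for $u=v=e^{-\sqrt{st}\,|x|^2}$. For this $f$ and $\gamma>0$, the kernel in (14) is Mehler's.

(2) For real $z$, (12) is dual to a known lower bound for the entropic transport cost, which follows from the dynamic formula for that cost (see [9]). Corollary 1 needs complex $z$.

(3) Santaló's inequality has been approached before by complex interpolation of norms on $\mathbb C^n$ [10], by Paley–Wiener theory [4], and by heat flow and reverse hypercontractivity [13]. In the present argument polarity is used only to control the growth of an analytic family whose boundary values are contractions.

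For bodies we apply the same idea to the cosine transform, with the exponent $p$ as the complex variable.

**THEOREM 2.** *Let $K$ be a symmetric body and let $\kappa=\kappa(K)$. For $p>-1$, $u\in L^2(\sigma)$ and $v\in L^2(\sigma_\circ)$,*
$$\kappa\,\Big|\iint|x\cdot y|^pu(x)v(y)\,d\sigma(x)\,d\sigma_\circ(y)\Big|\le\ell(p)\,\|u\|\,\|v\|.\tag{16}$$
*Moreover, the quadratic form $Q(x)=n\int(x\cdot y)^2\,d\sigma_\circ(y)$ satisfies*
$$\frac{n(n+4)}4\int(Q-1)^2\,d\sigma\le\frac1{\kappa^2}-1,\tag{17}$$
*and*
$$|K|\,|K^\circ|\Big(1+\frac{\alpha(K)^2}{3}\Big)\le\omega_n^2.\tag{18}$$
*In particular $\kappa\le1$, with equality exactly when $K$ is an ellipsoid.*

*Proof.* The midpoint of $2j$ and $-n-2j$ is $-n/2$. Hence every factor in (8) has modulus at most 1 when $\operatorname{Re}p\ge-n/2$. The multipliers (8) thus extend $C_p$ to this closed half-plane, with
$$\|C_p\|\le1.\tag{19}$$
By dominated convergence in the expansion into harmonics, the extension is strongly continuous, and it is holomorphic in the interior.

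We identify $L^2(\sigma)$ and $L^2(\sigma_\circ)$ isometrically with $L^2(S)$ by setting
$$a(\theta)=\Big(\frac{\omega_n\rho(\theta)^n}{|K|}\Big)^{1/2}u(\rho(\theta)\theta),\qquad b(\varphi)=\Big(\frac{\omega_n\rho_\circ(\varphi)^n}{|K^\circ|}\Big)^{1/2}v(\rho_\circ(\varphi)\varphi).$$
For $\operatorname{Re}z\ge0$ put $p=z-n/2$ and
$$\Phi_z(u,v)=\int_S\rho^za\;C_p(\rho_\circ^zb)\,d\theta.\tag{20}$$
The radial functions are bounded above and bounded away from zero. So (20) is continuous in $z$, holomorphic for $\operatorname{Re}z>0$, and bounded on the strip $0\le\operatorname{Re}z\le n/2$. On the imaginary axis $|\rho^z|=|\rho_\circ^z|=1$, and (19) gives (9).

For $\operatorname{Re}p>-1$ we may substitute (7) into (20). By the definition of the cone measures this gives
$$\Phi_z(u,v)=\frac{\kappa}{\ell(p)}\iint|x\cdot y|^pu(x)v(y)\,d\sigma(x)\,d\sigma_\circ(y).\tag{21}$$
Since $K$ is symmetric, $|x\cdot y|\le1$ on $K\times K^\circ$. The integral in (21) is therefore bounded for $\operatorname{Re}p\ge0$. In that region, (6) and Stirling's formula give
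$$1/\ell(p)=O\big((1+|p|)^{(n-1)/2}\big).$$
Thus $\Phi_z(u,v)$ has polynomial growth in the whole half-plane. Proposition 1 applies, and (21) yields (16).

Now use (10) with $v=1$ and $\gamma=n/2$, so that $w=p/(p+n)$. Taking $p=0$ in (21) shows that $F_0$ is the constant $\kappa$. Taking $p=2$, where $\ell(2)=1/n$, shows that
$$\kappa Q=\sum_{j\ge0}\Big(\frac2{n+2}\Big)^jF_j.\tag{22}$$
By the Cauchy–Schwarz inequality and (11),
$$\kappa^2\|Q-1\|^2\le(1-\kappa^2)\sum_{j\ge1}\Big(\frac2{n+2}\Big)^{2j}=\frac{4(1-\kappa^2)}{n(n+4)}.$$
This is (17). It shows that $\kappa\le1$. If $\kappa=1$, then $Q=1$ on $\partial K$ and $K$ is an ellipsoid. Conversely, $\kappa=1$ for every centred ellipsoid.

It remains to prove (18). Put $d=\kappa^{-2}-1$ and $E=\{Q\le1\}$. By convexity, $1-Q^{-n/2}\le\frac n2(Q-1)$. So (5) and (17) give
$$\frac{|K\setminus E|}{|K|}=\int(1-Q^{-n/2})_+\,d\sigma\le\frac n2\|Q-1\|\le\sqrt d.\tag{23}$$
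Write $Q(x)=x\cdot Mx$, where $M=n\int yy^T\,d\sigma_\circ$. Then $\int y\cdot M^{-1}y\,d\sigma_\circ=1$, and Jensen's inequality gives
$$\frac{|E^\circ|}{|K^\circ|}=\int(y\cdot M^{-1}y)^{-n/2}\,d\sigma_\circ\ge1.$$
Consequently
$$|E|=\frac{\omega_n^2}{|E^\circ|}\le\frac{\omega_n^2}{|K^\circ|}=(1+d)|K|.\tag{24}$$
Let $E'$ be the dilate of $E$ with volume $|K|$. By (24), $|E\setminus E'|\le d|K|$. Together with (23) this shows that $\alpha=\alpha(K)$ satisfies $\alpha\le\sqrt d+d$.

If $d<\alpha^2/3$, then $\alpha\le1$ would give $\sqrt d+d<(3^{-1/2}+3^{-1})\alpha<\alpha$. Hence $d\ge\alpha^2/3$, which is (18). □

Stability estimates for the Blaschke–Santaló inequality, with constants depending on $n$, go back to Böröczky [5]; see also [6]. In (18) there is no dependence on $n$.

The constant in (17) and the exponent in (18) are best possible in each dimension. To see this, take $\rho=1+\eta Y$, where $Y$ is a real spherical harmonic of degree 4 and norm 1. For small $\eta$ this defines a symmetric body with support function
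$$1+\eta Y+\tfrac12\eta^2|\nabla_SY|^2+O(\eta^3).$$
Since $\int|\nabla_SY|^2\,d\theta=4(n+2)$, we find $\kappa^2=1-n(n+4)\eta^2+O(\eta^3)$. Since $Y$ is orthogonal to all quadratic forms, $Q=1+2\eta Y+O(\eta^2)$ on $\partial K$. So the two sides of (17) are asymptotically equal. Also $\alpha(K)$ has exact order $|\eta|$, because to first order the radial functions of nearby ellipsoids involve only harmonics of degrees 0 and 2.

We now return to ε-subgradients, beginning with a bound that needs no symmetry.

**COROLLARY 1.** *Let $f$ be a proper l.s.c. convex function on $\mathbb R^n$, let $A,A'\subset\mathbb R^n$ have finite measure, and let $\varepsilon>0$. Then*
$$\big|\{(x,y)\in A\times A'\mid y\in\partial_\varepsilon f(x)\}\big|\le e^{2/(3n)}\,\omega_n(2\varepsilon)^{n/2}\sqrt{|A|\,|A'|}.\tag{25}$$
*The factor $e^{2/(3n)}$ cannot be replaced by a number less than 1.*

*Proof.* Let $V(\varepsilon)$ denote the left side. It is bounded and right-continuous in $\varepsilon$. Put $\beta=n/4$. By Fubini's theorem and (12), for $\operatorname{Re}z>0$,
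$$\Big|\int_0^\infty e^{-z\varepsilon}V(\varepsilon)\,d\varepsilon\Big|\le(2\pi)^{2\beta}|z|^{-2\beta-1}\sqrt{|A|\,|A'|}.$$
The right side is integrable on each line $\operatorname{Re}z=c>0$. Fourier inversion and right-continuity therefore give
$$V(\varepsilon)\le e^{c\varepsilon}\Big(\frac{2\pi}c\Big)^{2\beta}\frac{\Gamma(\beta)}{2\sqrt\pi\,\Gamma(\beta+\frac12)}\sqrt{|A|\,|A'|}.\tag{26}$$
Choose $c=2\beta/\varepsilon$, and recall that $\omega_n=\pi^{2\beta}/\Gamma(2\beta+1)$. By the duplication formula, the right side of (26) becomes
$$\Big(\frac{\Gamma(\beta+1)}{\sqrt{2\pi\beta}\,(\beta/e)^\beta}\Big)^2\omega_n(2\varepsilon)^{n/2}\sqrt{|A|\,|A'|}.$$
By Stirling's inequality the squared factor is at most $e^{1/(6\beta)}=e^{2/(3n)}$.

For the last assertion take $f=\frac12|\cdot|^2$, so that $\partial_\varepsilon f(x)=x+\sqrt{2\varepsilon}\,B$, and let $A=A'$ be a ball whose radius tends to infinity. □

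We do not know whether the factor $e^{2/(3n)}$ can be removed. For symmetric bodies, Theorem 2 gives exact results.

Ball [2] conjectured that ellipsoids maximize the integral in the next corollary when $p=2$. He proved this for unconditional bodies, that is, bodies symmetric in every coordinate hyperplane. Faifman [11] treated all positive even integers $p$, again for unconditional bodies. The case $p=2$ for all symmetric bodies, together with a stability estimate, is due to Böröczky, Patsalos and Saroglou [6]. We quote that preprint from memory, and no proof here depends on it.

**COROLLARY 2.** *For every symmetric body $K$ and every $p>-1$,*
$$\int_K\int_{K^\circ}|x\cdot y|^p\,dy\,dx\le\kappa(K)\int_B\int_B|x\cdot y|^p\,dy\,dx,\tag{27}$$
*where $\kappa(K)\le(1+\alpha(K)^2/3)^{-1/2}$. Among symmetric bodies, the left side is maximal exactly for ellipsoids.*

*Proof.* Take $u=v=1$ in (16) and multiply by $\kappa\omega_n^2$. This gives
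$$|K|\,|K^\circ|\iint|x\cdot y|^p\,d\sigma\,d\sigma_\circ\le\kappa\,\omega_n^2\,\ell(p).\tag{28}$$
By (5), multiplying (28) by $n^2/(n+p)^2$ gives (27). The left side of (27) is unchanged by invertible linear maps of $K$, so all centred ellipsoids give the same value as $B$. The remaining assertions follow from Theorem 2. □

Let $\iota_K$ be the function equal to $0$ on $K$ and to $\infty$ elsewhere. Its ε-subgradients are the ε-normals to $K$: for $x\in K$ and $\varepsilon>0$ one has $\partial_\varepsilon\iota_K(x)=\varepsilon(K-x)^\circ$.

**COROLLARY 3.** *Let $K$ be a symmetric body, let $0<r<1$ and let $\varepsilon>0$. Then*
$$\int_{rK}|\partial_\varepsilon\iota_K(x)|\,dx\le\kappa(K)\,n\omega_n^2\,\varepsilon^n\int_0^r\frac{s^{n-1}\,ds}{(1-s^2)^{(n+1)/2}}.\tag{29}$$
*Among symmetric bodies, the left side is maximal exactly for ellipsoids, and for these equality holds.*

*Proof.* Let $x$ be interior to $K$, let $y\in\partial K^\circ$ and let $t\ge0$. Then $ty\in\partial_\varepsilon\iota_K(x)$ exactly when $t(1-x\cdot y)\le\varepsilon$. Applying (5) to $K^\circ$ and then to $K$, we find that the left side of (29) equals
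$$\varepsilon^n\int_0^rns^{n-1}\,|K|\,|K^\circ|\iint(1-s\,x\cdot y)^{-n}\,d\sigma\,d\sigma_\circ\,ds.\tag{30}$$
Expand $(1-s\,x\cdot y)^{-n}$ in powers of $s\,x\cdot y$. The series converges uniformly and has positive coefficients. The odd powers integrate to zero by symmetry. By (28), each even power contributes at most $\kappa$ times its contribution for $B$.

Finally, $(B-x)^\circ$ is an ellipsoid of volume $\omega_n(1-|x|^2)^{-(n+1)/2}$, which gives (29). The assertion about maximizers follows as in Corollary 2. □

When $\varepsilon=1$ and $r=1-e^{-R}$, the left side of (29) is $\omega_n$ times the Holmes–Thompson volume of the ball of radius $R$ about the origin in the Funk metric of $K$. Faifman [11] conjectured that the volume of such a ball, minimized over its centre, is greatest for ellipsoids, and he proved this for unconditional bodies. Corollary 3 proves it for all centrally symmetric bodies. Our argument needs the two-sided bound $|x\cdot y|\le1$, and it does not settle the conjecture for bodies without a centre.

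We end with the functional counterparts. In the next corollary, the inequality $\kappa(f)\le1$ is Ball's [2], its equality case is in [1], and earlier stability estimates are in [3]. Inequality (32) was proved for unconditional $f$ in [11].

**COROLLARY 4.** *Let $f$ be an even proper l.s.c. convex function on $\mathbb R^n$, with $f$ and $f^*$ finite near the origin. Let $\mu$ and $\nu$ be the probability measures with densities proportional to $e^{-f}$ and $e^{-f^*}$. Put*
$$\kappa(f)^2=(2\pi)^{-n}\int e^{-f}\int e^{-f^*},\qquad q(x)=\frac n2+\int\Big(\frac{(x\cdot y)^2}2-f^*(y)\Big)d\nu(y).$$
*Then*
$$\int(f-q)^2\,d\mu\le\frac1{\kappa(f)^2}-1.\tag{31}$$
*Moreover, for $-1<\lambda<1$,*
$$\iint e^{-f(x)-f^*(y)+\lambda x\cdot y}\,dx\,dy\le\frac{(2\pi)^n}{(1-\lambda^2)^{n/2}},\tag{32}$$
*with equality exactly when $f$ is a positive definite quadratic form plus a constant.*

*Proof.* Both $f$ and $f^*$ grow at least linearly, so the objects above are well defined. Use (14) and (10) with $\gamma=1/4$, taking $v$ to be the square root of the density of $\nu$. Then
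$$z+\frac{\gamma^2}z=\frac12+\frac{w^2}{1-w^2},\qquad z-\frac{\gamma^2}z=\frac w{1-w^2},\qquad\frac{(z+\gamma)^2}z=\frac1{1-w^2}.$$
If $g$ denotes the square root of the density of $\mu$, then (15) gives
$$\Phi_z(u,v)=\frac{\kappa(f)}{(1-w^2)^{n/2}}\iint\exp\Big(\frac{w\,x\cdot y-w^2(f(x)+f^*(y))}{1-w^2}\Big)g(x)u(x)\,d\nu(y)\,dx.$$
The integrand in (14) is holomorphic in $w$ and dominated by $|u(x)v(y)|$, so we may expand under the integral sign. We obtain
$$F_0=\kappa(f)\,g,\qquad F_2=\kappa(f)(q-f)\,g.$$
Now (11) gives (31), and in particular $\kappa(f)\le1$.

Suppose that $\kappa(f)=1$. Then $f=q$ on the interior of $\operatorname{dom}f$, and by continuity along segments on all of $\operatorname{dom}f$. The quadratic part of $q$ is positive definite, so $f^*$ is finite everywhere. Applying (31) to $f^*$ shows that $f^*$, and hence $f$, is a positive definite quadratic form plus a constant.

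To prove (32), put
$$s=\frac{(1+\lambda)^2}4,\qquad t=\frac{(1-\lambda)^2}4,\qquad c=\frac{1-\lambda^2}2.$$
Then $s-t=\lambda$, $s+t+c=1$ and $\sqrt s+\sqrt t=1$. Apply (13) with $u=e^{-cf}$ and $v=e^{-cf^*}$. Since $(2cf)^*(y)=2cf^*(y/(2c))$, the left side of (32) is at most
$$(2\pi)^{n/2}\|e^{-cf}\|\,\|e^{-cf^*}\|=\kappa(2cf)\,\frac{(2\pi)^n}{(1-\lambda^2)^{n/2}}.\tag{33}$$
This proves (32). Equality forces $\kappa(2cf)=1$, so that $f$ has the stated form. For such $f$, equality follows by Gaussian integration. □
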